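# MAXIMUM PRINCIPLE AND ITS CONVERSE FOR ANALYTIC CONTROL PROBLEMS WITH BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

We characterize the functionals of a bounded control that obey a finite-dimensional maximum principle. The control domain is any compact set. The functionals are assumed analytic in the switching times, including times that are slightly out of order. Suppose that the response to needle-shaped variations is the increment of an analytic Hamiltonian along uniformly bounded trajectories of an analytic system, whose initial value depends analytically and Lipschitz continuously on the control. Then the functional is the cost of an analytic boundary value problem that is uniquely solvable and nonresonant for all controls, and conversely. The same construction removes resonance along an isolated analytic branch of solutions by adding state variables, which yields a normal maximum principle. Locally, near a dense set of controls, a representing boundary value problem exists if and only if the mixed second derivatives in early and late switching times have bounded rank.

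**1. Introduction.** The maximum principle describes the response of a functional to all needle-shaped variations through one trajectory of a finite-dimensional system, the state together with the conjugate function. Vasilieva [14] derived it for processes governed by a boundary value problem (BVP). She regarded the boundary conditions as part of the dynamics and assumed the BVP to be solvable for every admissible control. Along a branch of solutions the cost is then a functional of the control alone, although the present state depends on the future control.

This point of view raises two questions. The first is whether solvability suffices. The proof in [14] uses the invertibility of the linearized BVP, which does not follow from solvability. At a resonance the conjugate BVP may have no solution (Example 4.6), and the classical principle then holds only in abnormal form. The second question is how much further the principle can be extended. The initial value of the trajectory in a maximum principle might depend on the whole control in a way that no boundary conditions produce.

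We answer both questions for functionals that are analytic in the sense of Definition 2.2. Theorem 3.4 shows that three classes coincide:

- costs along isolated analytic branches of BVPs, resonant or not;
- functionals with an analytic finite-dimensional maximum principle;
- costs of analytic BVPs that are uniquely solvable and uniformly nonresonant for all controls.

The theorem is global in the control and has no constant rank or controllability hypothesis. Thus, in the analytic setting, the problems of [14] exhaust the range of the normal finite-dimensional maximum principle. Free endpoint problems do not (Example 4.7). Theorem 4.2 gives a local criterion in terms of the functional alone and determines the least number of degrees of freedom of a representing canonical system.

The closest earlier results belong to realization theory. Fliess [6] and Jakubczyk [11] characterized by rank conditions the nonlinear maps produced by initial value problems. Hamiltonian realizations of such causal maps are treated in [5]. For systems with boundary conditions, Gohberg and Kaashoek [9], Krener [12], and Nikoukhah, Levy, and Willsky [13] developed the linear theory. Baranzini [4] characterized the operators that occur as second variations at regular extremals. We know of no earlier realization theorem for nonlinear BVPs. Abnormal extremals are usually handled by conditions involving second derivatives of the constraints, as in [3]. Here the constraints are replaced instead.

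Several tools are borrowed. Controls with negative durations are used as in [11]. The replacement of a singular module by flows of finitely many generators is modelled on the bi-submersions of [2]. The rank of a mixed Hessian was used as a measure of information exchange by Abelson [1]. Our construction makes the new state a finite-dimensional *forecast* of the remaining control. The forecast is corrected in time so that the cost never changes, and the terminal condition says that nothing is left to forecast.

**2. Problem statement and preliminaries.** Let $U$ be a nonempty compact subset of a Euclidean space. Admissible controls are the measurable maps $u:[0,1]\to U$. We consider

$$J(u)=\varphi(x(0),x(1))+\int_0^1F(x,u)\,dt\longrightarrow\min,\tag{2.1}$$

$$\dot x=f(x,u),\qquad \Phi(x(0),x(1))=0.\tag{2.2}$$

Here $f,F$ are defined for $x$ in an open set $O\subset\mathbb R^n$. The maps $\varphi$ and $\Phi$, with $\Phi$ taking values in $\mathbb R^n$, are defined on an open set $O'\subset O\times O$. Solutions are understood to stay in $O$ and to have endpoints in $O'$. Time may be one of the state variables.

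All data are analytic. For a function that also depends on a parameter in a compact set, such as $v\in U$, this means that it extends locally to a complex neighborhood independent of the parameter, holomorphically in the variable and jointly continuously.

Let $X(t)$, $X(0)=I$, be the fundamental matrix of the linearized equation. A solution is *nonresonant* if

$$\det\big[\Phi_{x(0)}+\Phi_{x(1)}X(1)\big]\neq0.\tag{2.3}$$

DEFINITION 2.1. A BVP is *regular* if it has exactly one solution for each admissible control, these solutions and their endpoint pairs stay in compact subsets of $O$ and $O'$, and the determinant (2.3) is bounded away from zero.

For a regular BVP put $H=\langle\psi,f\rangle-F$. The conjugate BVP

$$\dot\psi=-H_x,\qquad\psi(0)=\varphi_{x(0)}+\Phi_{x(0)}'\lambda,\qquad\psi(1)=-\varphi_{x(1)}-\Phi_{x(1)}'\lambda\tag{2.4}$$

has a unique solution $(\psi,\lambda)$. Write $z=(x,\psi)$ and $\Delta_vH(z,u)=H(z,v)-H(z,u)$. If $\tilde u\neq u$ on a set of measure $\varepsilon$, the standard increment formula [14, Section 3] gives

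$$J(\tilde u)-J(u)=-\int_0^1\Delta_{\tilde u}H(z,u)\,dt+O(\varepsilon^2).\tag{2.5}$$

To describe functionals without reference to a system, we use *words*
$$a=(v_1,s_1)\cdots(v_k,s_k),\qquad v_j\in U,\ s_j\in\mathbb R.$$
The sequence $(v_j)$ is the *pattern* of $a$, the numbers $s_j$ are its *durations*, and $|a|=\sum|s_j|$. The word $a^{-1}$ has the letters in reverse order, with durations of opposite sign. The flow of a control system along $a$ is denoted by $P_a$.

Let $\mathcal W_\delta$ be the set of words with $\sum s_j=1$ and $|a|<1+\delta$. For a fixed pattern it is an open convex set, with the *switching times* $t_j=s_1+\dots+s_j$, $j<k$, as coordinates. Words with nonnegative durations are the piecewise constant controls, taken left-continuous.

DEFINITION 2.2. A functional on piecewise constant controls is *analytic* if, for some $\delta>0$, it extends to $\mathcal W_\delta$ analytically in the switching times, with the pattern as parameter.

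A *lift* is an analytic system $\dot z=Z(z,u)$ on an open subset of $\mathbb R^N$ together with an $\mathbb R^N$-valued analytic functional $\zeta$, subject to two requirements. The trajectories from $\zeta(a)$ along $a\in\mathcal W_\delta$ stay in one compact subset $K$ of the domain. Moreover, for words with a common pattern,

$$|\zeta(a)-\zeta(\tilde a)|\le L\sum|s_j-\tilde s_j|,\tag{2.6}$$

where $L$ does not depend on the pattern.

The extension of an analytic functional is unique. Hence it is unchanged when letters of zero duration are deleted, equal adjacent letters are merged, or a factor $bb^{-1}$ is cancelled. Inequality (2.6) corresponds to the state increment estimate (3.41) of [14].

An *analytic branch* of (2.2) is a lift $(f,\zeta)$ whose trajectories satisfy the boundary conditions and have endpoint pairs in a compact subset of $O'$. It is *isolated* if there are a piecewise constant $\bar u$ and $\varepsilon>0$ with the following property. For every piecewise constant $u$ with $\operatorname{mes}\{u\ne\bar u\}<\varepsilon$, no other solution starts within distance $\varepsilon$ of $\zeta(u)$. This holds if solutions are unique, and also if (2.3) holds on the branch for at least one piecewise constant control.

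We compare three properties of an analytic functional $J$.

**(A)** $J$ is the cost (2.1) along an isolated analytic branch of some BVP.

**(B)** There are a lift and an analytic function $H(z,v)$ such that, for every piecewise constant $u$, every $\tau\in(0,1]$, and every $v\in U$,

$$J(u_\varepsilon)-J(u)=-\varepsilon\,\Delta_vH(z(\tau),u(\tau))+o(\varepsilon).\tag{2.7}$$

Here $u_\varepsilon$ equals $v$ on $(\tau-\varepsilon,\tau]$ and $u$ elsewhere, and $z(\cdot)$ is the trajectory from $\zeta(u)$ along $u$.

**(C)** $J$ is the cost (2.1) of a regular BVP.

In (B), the system $Z$ need not be Hamiltonian and no boundary conditions are given.

LEMMA 2.3. *The cost of a regular BVP is analytic and has properties (A) and (B).*

PROOF. For $a\in\mathcal W_\delta$, form $a^+$ by setting the negative durations to zero and rescaling. The durations of $a$ and $a^+$ differ by less than $\delta$ in total. Consider a ball of fixed radius centered at the initial value of the solution for $a^+$. The center is continuous in $a^+$, by uniqueness and (2.3). On this ball the maps $x\mapsto\Phi(x,P_ax)$ and $x\mapsto\Phi(x,P_{a^+}x)$ are $O(\delta)$-close in $C^2$.

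If the radius and then $\delta$ are small, the implicit function theorem gives a unique zero $\zeta(a)$ of the first map in the ball. It is analytic and has uniformly bounded derivatives in the durations. This proves analyticity and (A).

Problem (2.4) is a linear system for $(\psi(0),\lambda)$ with determinant bounded away from zero. So $z=(x,\psi)$ is also a lift, and (2.5) gives (B). □

**3. Converse of the maximum principle.** In this section $J$ has property (A) or (B), with lift $(Z,\zeta)$. In case (A) we append the running cost to the state and put $H=0$. Then $J(a)$ is a function of $\zeta(a)$ and $P_a\zeta(a)$.

**3.1. Increment formula.** Consider the triples
$$E_v=\big(Z(\cdot,v),\,H(\cdot,v),\,d_zH(\cdot,v)\big),$$
each consisting of a vector field, a function, and a one-form. Pullbacks $P_b^*$ and Lie derivatives $\mathcal L_v$ along $Z(\cdot,v)$ act on them componentwise. If $a_j$ consists of the first $j$ letters of $a$, define

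$$(g_j,h_j,d_zh_j)=P_{a_j}^*(E_{v_j}-E_{v_{j+1}}).\tag{3.1}$$

This triple depends only on $z,t_1,\dots,t_j$. With $\partial_j=\partial/\partial t_j$, differentiation of the flow gives

$$\partial_jP_a=(d_zP_a)g_j,\qquad \partial_jh_i=\langle d_zh_i,g_j\rangle\quad(j<i).\tag{3.2}$$

In case (B), apply (2.7) with $\tau=t_j$ and $v=v_{j+1}$, and continue analytically. This yields

$$\partial_jJ(t)=-h_j(\zeta(t),t)\quad\text{on }\mathcal W_\delta.\tag{3.3}$$

We now express all the triples (3.1) through finitely many. Let $K_\varrho$ be the closed $\varrho$-neighborhood of $K$. Choose $\varrho>0$ and a finite union $K'$ of closed cubes in the domain of $Z$ with $K_{3\varrho}\subset\operatorname{int}K'$. Let $R$ be the ring of real-analytic germs along $K'$. We use the following known facts.

- The ring of analytic germs along a compact semianalytic subset of $\mathbb R^N$ is Noetherian (Frisch [7]).
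- A submodule of a free module of holomorphic germs is closed under locally uniform limits. A section that belongs to a finitely generated submodule at each point of $K'$ is a combination of the generators near $K'$ (Cartan; see [10, Chapters 6 and 7]).
- The sheaf of relations among finitely many analytic vector functions is locally finitely generated (Oka; see [10, Chapter 6]).

Fix $v^0\in U$ and put $D_v=E_v-E_{v^0}$. Let $\mathcal M\subset R^{2N+1}$ be the module generated by all $\mathcal L_{v_1}\cdots\mathcal L_{v_p}D_w$, $p\ge0$. It is stable under every $\mathcal L_v$.

Suppose that a row $G=(G_1,\dots,G_M)$ generates $\mathcal M$, so that

$$D_v=Gc_v,\qquad\mathcal L_vG=G\Gamma_v\tag{3.4}$$

for some columns $c_v$ and matrices $\Gamma_v$ over $R$. Let $A_b(z)$ be the final value of the solution of $\dot A=A\Gamma_v(z(s))$, $A(0)=I$, along the trajectory of the word $b$ from $z$. As long as this trajectory stays where (3.4) holds,

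$$P_b^*G=GA_b,\qquad A_{b\tilde b}(z)=A_b(z)A_{\tilde b}(P_bz).\tag{3.5}$$

Indeed, both sides of the first equality solve the same linear equation.

LEMMA 3.1. *The module $\mathcal M$ has generators $G_l=P_{b_l}^*D_{w_l}$, $l=1,\dots,M$, with $\sum|b_l|$ arbitrarily small. For these generators, $c_v$ and $\Gamma_v$ can be chosen analytic with parameter $v$.*

PROOF. Since $R$ is Noetherian, $\mathcal M$ is generated by a finite row $G^0$ of elements $G_l^0=\mathcal L_{v_1}\cdots\mathcal L_{v_p}D_w$. For $b=(v_1,s_1)\cdots(v_p,s_p)$ with $s$ small, (3.5) gives $P_b^*D_w=G^0\gamma(s,z)$ with $\gamma$ analytic. The derivative $\partial_{s_1}\cdots\partial_{s_p}$ of the left side at $s=0$ is $G_l^0$.

The corresponding difference quotients with step $\sigma$ therefore form a row $G^0(I+O(\sigma))$. For small $\sigma$ the matrix is invertible over $R$. So the elements $P_b^*D_w$ that occur in the quotients generate $\mathcal M$. Their number does not depend on $\sigma$, and $|b|\le p\sigma$. This proves the first assertion.

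The elements $D_v$ and $\mathcal L_vG_l$ are holomorphic and bounded on one complex neighborhood of $K'$. Let $\mathcal E$ be their closed span in the Hilbert space of square-integrable holomorphic maps on it. By Cartan's theorems, every $D\in\mathcal E$ equals $Gc$ with $c$ holomorphic near $K'$.

Let $\Omega_j$ be a shrinking basis of complex neighborhoods of $K'$. For each large $j$, the pairs $(D,c)$ with $D=Gc$ and $c$ square-integrable and holomorphic on $\Omega_j$ form a Hilbert space. The projections of these spaces to $\mathcal E$ cover $\mathcal E$. By the Baire and open mapping theorems, one of them is onto, and so has a bounded linear right inverse. Apply this inverse and take real parts. □

With these generators, (3.1) becomes

$$(g_j,h_j,d_zh_j)=G\alpha_j,\qquad\alpha_j=A_{a_j}(z)\,(c_{v_j}-c_{v_{j+1}})(P_{a_j}z).\tag{3.6}$$

**3.2. Variations that preserve the functional.** For $\eta\in\mathbb R^M$ introduce the *correcting word*

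$$\ell(\eta)=\prod_{l=1}^Mb_l\,(w_l,\eta_l)(v^0,-\eta_l)\,b_l^{-1}.\tag{3.7}$$

The word $\ell(0)$ cancels completely. Each $\eta_l$ displaces exactly one switching time, which we call *distinguished*.

For any word $\ell$ with this pattern, started at a point $y$, let $\hat C(y,\ell)$ be the matrix whose columns are the vectors (3.6) of the distinguished times. By the choice of generators, $G(y)\hat C(y,\ell(0))=G(y)$. Hence

$$C(y,\ell)=I+\hat C(y,\ell)-\hat C(y,\ell(0))\quad\text{satisfies}\quad GC=G\hat C.\tag{3.8}$$

Fix short words $b_l$ and a small open neighborhood of the durations of $\ell(0)$. Call $\ell$ *close* if its durations lie in this neighborhood. We arrange that for close $\ell$ we have $|\ell|<\delta/2$, trajectories along $\ell$ from $K_{2\varrho}$ stay in $K_{3\varrho}$, and $\|C-I\|<1/2$ on $K_{2\varrho}$.

Fix the pattern of a word $a$. Let $\mathcal N$ be the open set of pairs $(z,t)$ such that $t$ is the vector of switching times of a word $a\ell\in\mathcal W_\delta$, the word $\ell$ is close, and the trajectory from $z$ along $a$ stays in $\operatorname{int}K_{2\varrho}$. For each switching time $t_j$ inside $a$, define on $\mathcal N$ the analytic vector field

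$$V_j=\frac{\partial}{\partial t_j}-\sum_l\big[C(P_az,\ell)^{-1}A_a(z)^{-1}\alpha_j\big]_l\,\frac{\partial}{\partial\eta_l},\tag{3.9}$$

where $\partial/\partial\eta_l$ moves the $l$th distinguished time. These fields leave $z$ fixed. By (3.5), (3.6), and (3.8), each of them, written as $V=\sum V^i\partial_i$, satisfies

$$\sum_iV^ig_i=0,\qquad\sum_iV^ih_i=0,\qquad\sum_iV^id_zh_i=0.\tag{3.10}$$

We will show that $J$ does not change along these fields when we start on the graph of $\zeta$. In case (B) this rests on a skew symmetry forced by (2.7).

LEMMA 3.2. *In case (B), let $z=\zeta(a)$ for some $a\in\mathcal W_\delta$. Let $(g,h,d_zh)$ and $(\tilde g,\tilde h,d_z\tilde h)$ be two triples of the form $P_b^*(E_v-E_w)$ that are defined at $z$. Then, at $z$,*
$$\langle d_zh,\tilde g\rangle+\langle d_z\tilde h,g\rangle=0.$$

PROOF. First let the two words $b,\tilde b$ be short. Put $e(\sigma)=b(v,\sigma)(w,-\sigma)b^{-1}$, and define $\tilde e$ similarly. Let $\zeta'$ and $\tilde\zeta'$ be the derivatives at zero of $\zeta(e(\sigma)a)$ and $\zeta(\tilde e(\sigma)a)$.

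Compute the mixed derivative of $J(e(\sigma)\tilde e(\tilde\sigma)a)$ at zero in both orders, using (3.2) and (3.3). The result is
$$\langle d_zh,\tilde\zeta'\rangle=\langle d_z\tilde h,\,g+\zeta'\rangle.$$
Interchanging $e$ and $\tilde e$ gives
$$\langle d_z\tilde h,\zeta'\rangle=\langle d_zh,\,\tilde g+\tilde\zeta'\rangle.$$
The sum of these equalities is the assertion. Any word along which the trajectory from $z$ exists can be shrunk to zero, last letter first. So the general case follows by analytic continuation in the durations. □

LEMMA 3.3. *Let a curve in $\mathcal N$ start on the graph of $\zeta$ and consist of finitely many analytic arcs, each tangent to a combination of the $V_j$ with coefficients analytic in the curve parameter. Then $J$ is constant along it. In case (A), the curve stays on the graph.*

PROOF. It suffices to show that all functions $V_{j_1}\cdots V_{j_p}J$, $p\ge1$, vanish on the graph. Indeed, suppose they all vanish at the start of an analytic arc. Then so do all their derivatives along the arc, and hence they vanish on the whole arc. We then proceed arc by arc.

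*Case (B).* Consider the one-form $h=\sum h_i\,dt_i$ on $\mathcal N$, and let $V$ be one of the $V_j$. By (3.10), $h(V)=0$ identically. At points where $z$ is a value of $\zeta$, formula (3.2) and Lemma 3.2 give
$$\partial_jh_i-\partial_ih_j=\langle d_zh_i,g_j\rangle\quad\text{for all }i,j.$$
At such points, again by (3.10),

$$\iota_Vdh=\sum_i\Big\langle d_zh_i,\sum_jV^jg_j\Big\rangle dt_i-\sum_iV^id_zh_i=0.\tag{3.11}$$

The flow $\phi_\sigma$ of $V$ fixes $z$. By Cartan's formula, $\phi_\sigma^*h=h$ at these points.

Call a local graph $z=\gamma(t)$ in $\mathcal N$ *integral* if $\gamma$ is analytic, its values are values of $\zeta$, and $h$ restricts to $-dJ$ on it. The graph of $\zeta$ is integral by (3.3).

For small $\sigma$, the flow takes an integral graph to another graph, inducing a local diffeomorphism $\pi_\sigma$ of the variables $t$. On the new graph $h$ restricts to $-dJ_\sigma$, where $J_\sigma=J\circ\pi_\sigma^{-1}$. Differentiating $J_\sigma\circ\pi_\sigma=J$, we obtain
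$$\partial_\sigma J_\sigma=-dJ_\sigma(V)=h(V)=0.$$
Thus $J_\sigma=J$, and the new graph is integral.

Consequently, if a function vanishes on all integral graphs, so does its derivative along $V$. Since $VJ=-h(V)=0$ on integral graphs, the assertion follows by induction.

*Case (A).* Append to the pattern that of the control $\bar u$ in the definition of an isolated branch. Giving the new letters zero duration recovers the original words, and the first relation in (3.10) is unaffected. Consider the following property of a point $t$:

> for every analytic germ $(V^i)$ at $(\zeta(t),t)$ with $\sum V^ig_i=0$, the function $\sum V^i\partial_i\zeta$ vanishes on the graph near $t$.

This property holds when all durations are positive and the control is close to $\bar u$. Indeed, by (3.2) the flow of $\sum V^i\partial_i$ preserves both endpoints of the trajectory from $z$. So $z$ remains the initial value of a solution, and by isolation it remains equal to $\zeta$.

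By Oka's theorem, finitely many germs generate all the relations near any given point. The identity theorem then shows that the set of $t$ with this property is open and closed. It is therefore the whole convex domain.

Thus each $V_j$ is tangent to the graph of $\zeta$. It preserves both endpoints, so $V_jJ=0$ on the graph. Tangency gives the same for the iterated derivatives. □

**3.3. Construction of the boundary value problem.** Let $q$ be a large integer. Choose points $u_1,\dots,u_m\in U$ and a continuous partition of unity $\omega_1,\dots,\omega_m$ on $U$ with $\omega_i(v)=0$ for $|v-u_i|\ge1/q$.

Order the pairs $\mu=(p,i)$, $0\le p\le q$, lexicographically, and number them $1,\dots,Q$. Put

$$\bar v_\mu=u_i,\qquad\kappa_\mu(t,v)=\binom qpt^p(1-t)^{q-p}\omega_i(v),\qquad\Pi(\theta)=\prod_{\mu=1}^Q(\bar v_\mu,\theta_\mu).$$

For an admissible control $u$, define

$$\theta_\mu(t)=\int_t^1\kappa_\mu(s,u(s))\,ds,\qquad a(t)=u|_{[0,t]}\,\Pi(\theta(t)).\tag{3.12}$$

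Since $\sum\kappa_\mu=1$, each $a(t)$ is an admissible control on $[0,1]$. It follows $u$ up to time $t$ and the forecast $\Pi(\theta(t))$ afterwards. In particular, $a(1)=u$, while $a(0)$ lies in a finite-dimensional family.

Let $I_\mu(t)$ be the closed time interval occupied by the $\mu$th letter of the forecast in $a(t)$. We claim that, for $t\le s\le1$ and $v\in U$,

$$\sum_\mu\kappa_\mu(s,v)\max_{\sigma\in I_\mu(t)}|\sigma-s|\le3q^{-1/2}.\tag{3.13}$$

Let $\beta_s$ denote independent binomial random variables with parameters $(q,s)$. By (3.12), the maximum for $\mu=(p,i)$ is at most
$$\int_t^s\Pr(\beta_{s'}\ge p)\,ds'+\int_s^1\Pr(\beta_{s'}\le p)\,ds'.$$
Average over $p=\beta_s$. By Chebyshev's inequality the integrands are then at most $\min\{1,1/(2q(s-s')^2)\}$. The integral of this bound over the line is $2\sqrt{2/q}$, which proves (3.13).

One passes from $u$ to $a(t)$ by distributing the time element at each $s>t$ over the intervals $I_\mu(t)$ with weights $\kappa_\mu(s,u(s))$. This displaces time by at most $3q^{-1/2}$ on average, and control values by at most $1/q$. Hence, as $q\to\infty$,
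$$\sup_\sigma\Big|\int_0^\sigma\big[Z(y(s),a(t)(s))-Z(y(s),u(s))\big]ds\Big|\longrightarrow0,$$
uniformly in $u$, in $t$, and in curves $y$ in $K$ with a fixed Lipschitz bound.

Take for $y$ the trajectory from $\zeta(a(0))$ along $a(0)$. Gronwall's lemma gives $\varrho_1>0$, independent of $q$ and $u$, such that for large $q$

$$|z_0-\zeta(a(0))|\le\varrho_1\ \Longrightarrow\ \text{the trajectory from }z_0\text{ along every }a(t)\text{ stays in }K_\varrho.\tag{3.14}$$

Given $z,\theta,v$, let $z_\nu$ and $A_\nu$ be the point and the matrix (3.5) reached from $z$ after the first $\nu$ letters of $\Pi(\theta)$, for $\nu=0,\dots,Q$. With $\bar v_0=v$, put

$$B_\mu(z,\theta,v)=\sum_{\nu=0}^{\mu-1}A_\nu\,(c_{\bar v_\nu}-c_{\bar v_{\nu+1}})(z_\nu).$$

The new system has the state $(\tau,z,\theta,\eta)$:

$$\begin{gathered}\dot\tau=1,\qquad\dot z=Z(z,u),\qquad\dot\theta_\mu=-\kappa_\mu(\tau,u),\\ \dot\eta=-C(z_Q,\ell(\eta))^{-1}A_Q^{-1}\sum_\mu\kappa_\mu(\tau,u)B_\mu(z,\theta,u).\end{gathered}\tag{3.15}$$

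Its domain consists of the states for which $\ell(\eta)$ is close and the trajectory from $z$ along $\Pi(\theta)$ stays in $\operatorname{int}K_{2\varrho}$. Write $\hat\Pi=\Pi\big(\theta(0)/\sum\theta_\mu(0)\big)$. The boundary conditions and the cost are

$$\tau(0)=0,\qquad z(0)=\zeta\big(\hat\Pi\,\ell(\eta(0))\big),\qquad\theta(1)=0,\qquad\eta(1)=0,\tag{3.16}$$

$$\varphi=J\big(\hat\Pi\,\ell(\eta(0))\big),\qquad F=0.\tag{3.17}$$

They are defined on the open set where $\sum\theta_\mu(0)>0$, $\hat\Pi\ell(\eta(0))\in\mathcal W_\delta$, and $|z(0)-\zeta(\hat\Pi)|<\varrho_1$. All these data are analytic functions of finitely many variables.

*The BVP is regular for large $q$.* Every solution has $\tau=t$ and $\theta$ given by (3.12). Summation by parts gives
$$B_\mu=c_v(z)-A_{\mu-1}c_{\bar v_\mu}(z_{\mu-1})+\sum_{\nu=1}^{\mu-1}\big[A_\nu c_{\bar v_\nu}(z_\nu)-A_{\nu-1}c_{\bar v_\nu}(z_{\nu-1})\big].$$
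Therefore
$$B_\mu=c_v(z)-c_{\bar v_\mu}(z)+O(\theta_1+\dots+\theta_{\mu-1}),$$
and the same estimate holds for the first derivatives in $z$. The constants do not depend on $q$ or $u$, because the forecast has nonnegative durations with sum at most one.

Now use (3.13) with $s=t$, together with (3.14) and the continuity of $c_v$ in $v$. The right side of the equation for $\eta$, and its derivatives in $z$ and $\eta$, tend to zero uniformly as $q\to\infty$.

Fix $z(0)=z^\circ$ in the closed ball of (3.14). The equation for $\eta$ can then be solved backwards from $\eta(1)=0$ on all of $[0,1]$, with
$$|\eta|+|\partial\eta/\partial z^\circ|\le\varepsilon_q,\qquad\varepsilon_q\to0.$$
By (2.6), for large $q$ the map

$$z^\circ\longmapsto\zeta\big(a(0)\,\ell(\eta(0;z^\circ))\big)\tag{3.18}$$

takes this ball into the concentric ball of half the radius and has Lipschitz constant at most $1/2$. Its unique fixed point gives the unique solution of the BVP. Fix such a $q$.

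The bounds just obtained keep the solutions and their endpoints in compact subsets of the two domains. In the linearized BVP with arbitrary boundary residuals, the variations of $\tau$ and $\theta$ are determined directly. Eliminating the variation of $\eta$ leaves an equation for the variation of $z(0)$ whose matrix is $I$ minus the derivative of (3.18). Hence the matrix in (2.3) has a uniformly bounded inverse.

*The cost (3.17) equals $J$.* Let $u$ be piecewise constant. Regard $a(t)$ as a word with the pattern of $u$ followed by that of $\Pi$, where the letters of $u$ not yet reached have zero duration.

The switching times adjacent to these letters move together with unit speed, and their vectors (3.6) telescope. The switching time after the $\nu$th letter of the forecast has velocity $\sum_{\mu>\nu}\kappa_\mu$. Thus, with $A$ the matrix (3.5) of $u|_{[0,t]}$,
$$\sum_j\alpha_j\dot t_j=A\sum_\mu\kappa_\mu B_\mu,\qquad A_{a(t)}=AA_Q.$$
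Comparison of (3.9) and (3.15) shows that the curve $t\mapsto\big(z(0),a(t)\ell(\eta(t))\big)$ has velocity $\sum\dot t_jV_j$.

This curve is piecewise analytic, lies in $\mathcal N$, and starts on the graph of $\zeta$ by (3.16). Lemma 3.3 gives
$$\varphi=J\big(a(0)\ell(\eta(0))\big)=J\big(a(1)\ell(0)\big)=J(u).$$
In case (A) it also gives $z(0)=\zeta(u)$. Together with Lemma 2.3, this proves the main result.

THEOREM 3.4 (converse of the maximum principle). *For an analytic functional $J$, properties (A), (B), and (C) are equivalent. The regular BVP in (C) can be chosen with separated boundary conditions. In case (A) it is obtained by adding state variables to the given system and replacing the boundary conditions, and its solution contains the given branch as a component.*

COROLLARY 3.5 (maximum principle at resonance). *Suppose that the analytic BVP (2.2) has exactly one solution for every admissible control, and that the solutions for piecewise constant controls form an analytic branch. Condition (2.3) is not assumed. Then the enlarged problem (3.15)–(3.17) has the same cost for every admissible control, and its conjugate BVP is uniquely solvable. With the Hamiltonian of the enlarged problem, every optimal control $u^*$ satisfies the normal maximum principle: $\Delta_vH\le0$ for all $v\in U$, almost everywhere.*

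PROOF. Approximate an admissible control almost everywhere by piecewise constant ones. In each of the two problems, the Arzelà–Ascoli theorem and uniqueness show that the solutions and costs converge. So the two costs agree. Now apply (2.5) to the enlarged problem. □

**4. Second-order conditions.** Property (B) refers to an unknown lift. We now give a criterion that involves only $J$.

**4.1. Second-order increment formula.** For an analytic functional $J$, let $r(J)$ be the supremum of the ranks of the matrices

$$\big(\partial_i\partial_jJ\big)_{i\le p<j}\tag{4.1}$$

over all patterns, all nonnegative durations, and all $p$. By analyticity the same bound holds throughout $\mathcal W_\delta$. These matrices describe the interaction of early needles with late ones. If (3.3) holds, then

$$\partial_i\partial_jJ=-\langle d_zh_i,\partial_j\zeta\rangle\qquad(i<j),\tag{4.2}$$

so $r(J)\le N$.

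DEFINITION 4.1. The functional $J$ is *locally realizable* at a piecewise constant control $u^*$ if there is a BVP with the following properties. Its data are analytic in $(x,t)$ for $t$ in each closed interval of constancy of $u^*$. It has a nonresonant solution for $u^*$. The cost along the branch continuing that solution equals $J(u)$ for all piecewise constant $u$ with $\operatorname{mes}\{u\neq u^*\}$ small.

A local realization in $\mathbb R^n$ forces $r(J)\le2n$. To see this, place an arbitrary pattern with short durations in front of $u^*$. For its switching times, (4.2) holds with $\zeta=(x(0),\psi(0))$. The minors of order $2n+1$ thus vanish on an open set of durations, and hence identically. This includes the words in which the letters of $u^*$ have zero duration.

Conversely, let $r=r(J)<\infty$. Choose a word with a nonzero minor of order $r$ in (4.1). Split its letter number $p+1$ in two, writing the word as $a_-a_+$. The switching times of the rows then lie inside $a_-$, and those of the columns lie inside $a_+$.

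Insert the pattern of an arbitrary piecewise constant control $u$ between $a_-$ and $a_+$. The minor is an analytic function of all the durations. It is nonzero when the inserted durations vanish, so it is nonzero on a dense set. In particular, it is nonzero at controls $u^*=a_-\tilde ua_+$ with positive durations, with $a_\pm$ arbitrarily short, and with $\tilde u$ arbitrarily near $u$.

Fix such a $u^*$. Let $\xi,\eta\in\mathbb R^r$ be the displacements of the row and column times. For controls $u$, put

$$\mathcal J(\xi,u,\eta)=J\big(a_-(\xi)\,a_-^{-1}\;u\;a_+^{-1}\,a_+(\eta)\big),\qquad S(\xi,\eta)=\mathcal J(\xi,u^*,\eta).\tag{4.3}$$

Then $\mathcal J(0,u,0)=J(u)$ and $\det S_{\xi\eta}(0,0)\neq0$.

**4.2. Needle-shaped variation.** The variables $\xi$ and $\psi=-S_\xi(\xi,\eta)$ are local coordinates. Define a Hamiltonian by

$$H(\xi,\psi,v,t)=-\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\mathcal J(\xi,u^*_\varepsilon,\eta),\tag{4.4}$$

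where $u^*_\varepsilon$ has the needle $v$ on $(t-\varepsilon,t]$. It is analytic in $(\xi,\psi,t)$ on each closed interval of constancy of $u^*$, and it vanishes for $v=u^*(t)$.

Consider the canonical BVP and the cost

$$\dot\xi=H_\psi,\qquad\dot\psi=-H_\xi,\qquad\xi(0)=0,\qquad\psi(1)=-S_\xi(\xi(1),0),\tag{4.5}$$

$$\tilde J(u)=S(\xi(1),0)+\int_0^1\big(\langle\psi,H_\psi\rangle-H\big)\,dt.\tag{4.6}$$

For $u=u^*$ the vector field vanishes, and the constant solution is nonresonant. So there is a unique nearby solution whenever $\operatorname{mes}\{u\ne u^*\}$ is small.

Write such a piecewise constant $u$ as $u^*$ with needles $v_i$ on intervals $(\tau_i,\tau_i+\varepsilon_i]$, each inside one interval of constancy. Replace every $\varepsilon_i$ by $\sigma\varepsilon_i$. Both $J$ and $\tilde J$ are analytic in $\sigma\in[0,1]$. It therefore suffices to prove $J=\tilde J$ for small $\sigma$.

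Let $u^t$ equal $u^*$ on $[0,t]$ and $u$ afterwards. For $t$ in the $i$th needle, $t$ is a switching time of $u^t$. Regard the $r+1$ functions $\mathcal J_\xi$ and $\mathcal J_t$ as functions of the later variables, namely $\eta$ and the right ends of the remaining needles.

Their Jacobian is a submatrix of (4.1), so its rank is at most $r$. The Jacobian of $\mathcal J_\xi$ in $\eta$ is already invertible. Hence $\mathcal J_t$ is locally a function of $(\xi,t,\mathcal J_\xi)$. Setting the lengths of the remaining needles to zero identifies this function with (4.4).

It follows that $\mathcal V(t,\xi)=\mathcal J(\xi,u^t,0)$ satisfies

$$\mathcal V_t=H(\xi,-\mathcal V_\xi,u(t),t),\qquad\mathcal V(1,\xi)=S(\xi,0),\qquad\mathcal V(0,0)=J(u).\tag{4.7}$$

Outside the needles, both sides of the equation vanish.

Solve $\dot\xi=H_\psi(\xi,-\mathcal V_\xi,u,t)$ with $\xi(0)=0$, and put $\psi=-\mathcal V_\xi$. By (4.7) this pair solves (4.5), and $d\mathcal V/dt=H-\langle\psi,H_\psi\rangle$ along it. Integration gives $J(u)=\tilde J(u)$.

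Finally, suppose that some problem of the form (4.5)–(4.6), with $\xi\in\mathbb R^d$, realizes $J$ locally. Its cost is the critical value of the action, so (3.3) holds with $\zeta=(0,\psi(0))$. Only $d$ components of $\zeta$ vary, and the argument following Definition 4.1 gives $r(J)\le d$. We have proved the following.

THEOREM 4.2 (rank criterion). *For an analytic functional $J$, the following are equivalent:*

1. *$r(J)<\infty$;*
2. *$J$ is locally realizable at some piecewise constant control;*
3. *$J$ is locally realizable at a set of piecewise constant controls that is dense with respect to convergence in measure.*

*On a dense set, the realization can be chosen in the canonical form (4.5)–(4.6) with $r(J)$ degrees of freedom. No realization of this form has fewer, and every local realization has state dimension at least $r(J)/2$.*

We do not know whether $r(J)<\infty$ implies local realizability at every control.

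REMARK 4.3. Both theorems apply to noncausal input-output maps $u\mapsto y(\cdot\,;u)$ with a scalar, piecewise continuous output. Add a control $w\in\{0,1\}$, and assume that $J(u,w)=\int_0^1wy\,dt$ is analytic. A needle in $w$ recovers $y$, up to sign, as an increment of the Hamiltonian. Hence $y$ is an analytic output of a regular BVP if and only if this $J$ has property (B). It is so locally, near a dense set of inputs, if and only if $r(J)<\infty$. This is a nonlinear counterpart of the realization results in [9, 12].

**4.3. Extension of the maximum principle.** By Theorem 3.4, a functional with property (A) or (B) extends to all admissible controls as the cost of a regular BVP. The method of increments [8, 14] then supplies a test for its singular controls.

Combine that BVP with (2.4) into one regular BVP for $z=(x,\psi,\lambda)$, with $\dot\lambda=0$. Denote its vector field by $Z$, the derivatives of its boundary map by $\Phi_0,\Phi_1$, and its fundamental matrix along the control $u^*$ by $\mathbf X$. Following [14], put
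$$\mathbf Y(t)=\mathbf X(t)\big[\Phi_0+\Phi_1\mathbf X(1)\big]^{-1}\Phi_1\mathbf X(1)\mathbf X(t)^{-1}.$$

Fix $v\in U$ and let $\Omega_v=\{t:\Delta_vH(z^*(t),u^*(t))=0\}$. Let $\tau\in\Omega_v$ be a density point of this set and a Lebesgue point of $u^*$. Let $u^s$ equal $v$ on $\Omega_v\cap(\tau,s]$ and $u^*$ elsewhere, and let $z^s$ be its trajectory.

By (2.5) and the linearized BVP,
$$\frac{d}{ds}J(u^s)=-\mathbf 1_{\Omega_v}(s)\,\Delta_vH(z^s(s),u^*(s))\quad\text{a.e.},$$
$$z^s(s)-z^*(s)=(s-\tau)\big[I-\mathbf Y(\tau)\big]\Delta_vZ+o(s-\tau).$$
Also $\langle\nabla_z\Delta_vH,\Delta_vZ\rangle=0$, since $\Delta_vZ$ is the Hamiltonian field of $\Delta_vH$. Therefore
$$J(u^s)-J(u^*)=\tfrac12(s-\tau)^2\big\langle\nabla_z\Delta_vH,\mathbf Y(\tau)\Delta_vZ\big\rangle+o\big((s-\tau)^2\big).$$

COROLLARY 4.4. *If an analytic functional has property (A) or (B) and $u^*$ minimizes its extension, then, for each $v\in U$,*
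$$\big\langle\nabla_z\Delta_vH,\mathbf Y(t)\Delta_vZ\big\rangle\ge0\quad\text{for almost all }t\in\Omega_v.$$

REMARK 4.5. Here $\lambda$ is determined by (2.4). It cannot be left arbitrary, as it is in [14, Theorem 4.7]. Take $\dot x=u\in\{0,1\}$, $x(0)+x(1)^2=0$, and zero cost. The process $u=x=0$ is optimal, yet that theorem would require $-2\lambda\le0$ for all $\lambda\neq0$.

EXAMPLE 4.6. Let $U=\{0,1\}$ and $J=x_1(0)$, with
$$\dot x_1=u,\qquad\dot x_2=3x_1^2u,\qquad x_2(0)=x_1(0)^3,\qquad x_2(1)=0.$$
The unique solution is $x_1(t)=-\int_t^1u\,ds$, $x_2=x_1^3$, and it forms an analytic branch. The quantity $\psi_1+3x_1^2\psi_2$ is constant in time. But (2.4) requires it to equal $1$ at $t=0$ and $0$ at $t=1$. So the conjugate BVP has no solution for any control, although Corollary 3.5 applies.

In that problem it is enough to change the boundary conditions. In general, new states are needed. Let $U=\{0,1\}^2$ and $J=x_2(0)$, with
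$$\dot x_1=\dot x_2=0,\qquad\dot x_3=u_1,\qquad\dot x_4=x_1u_2,$$
$$x_3(0)=x_4(0)=0,\qquad x_3(1)=x_1(0),\qquad x_4(1)=x_1(0)x_2(0).$$
The branch $x_1=\int u_1\,dt$, $x_2=\int u_2\,dt$ is analytic and isolated. When $u_1\equiv0$, the vector field along the trajectory does not depend on $u_2$, whereas $J$ does. Hence no conjugate function of this system can give (2.7).

EXAMPLE 4.7. Let $U=\{0,1\}$ and
$$J(u)=\int_0^1u(t)e^{t\theta}\,dt,\qquad\theta=\int_0^1u\,dt.$$
This is the cost of the regular BVP $\dot x_1=0$, $\dot x_2=u$, $x_2(0)=0$, $x_2(1)=x_1(0)$, with $F=ue^{tx_1}$.

It is not the cost of a smooth free endpoint problem with fixed initial state in any dimension $n$. Fix a control on $[0,1/2]$ with $k$ switchings, and vary its continuation. In a free endpoint problem the vector $(\partial_iJ)_{i\le k}$ is affine in $\psi(0)$, so these vectors span a space of dimension at most $n+1$. Here
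$$\partial_iJ=\pm\Big(e^{t_i\theta}+\int_0^1tue^{t\theta}dt\Big),$$
and $\theta$ ranges over an interval. The span thus has dimension at least $k-1$, and $k$ is arbitrary.

By contrast, for the analytic functional $\int_0^1\!\int_0^1e^{st}u(s)u(t)\,ds\,dt$ the matrices (4.1) have entries $\pm2e^{t_it_j}$ and unbounded rank. This functional has no maximum principle of the form (B), and no local realization at any control.

## References

[1] H. Abelson, *Lower bounds on information transfer in distributed computations*, J. ACM **27** (1980), 384–392.

[2] I. Androulidakis and G. Skandalis, *The holonomy groupoid of a singular foliation*, J. Reine Angew. Math. **626** (2009), 1–37.

[3] E. R. Avakov, *Extremum conditions for smooth problems with equality-type constraints*, USSR Comput. Math. Math. Phys. **25** (1985), no. 3, 24–32.

[4] S. Baranzini, *Operators arising as second variation of optimal control problems and their spectral asymptotics*, arXiv:2107.12290.

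[5] P. E. Crouch and A. J. van der Schaft, *Variational and Hamiltonian Control Systems*, Lecture Notes in Control and Information Sciences, vol. 101, Springer, Berlin, 1987.

[6] M. Fliess, *Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives*, Invent. Math. **71** (1983), 521–537.

[7] J. Frisch, *Points de platitude d'un morphisme d'espaces analytiques complexes*, Invent. Math. **4** (1967), 118–138.

[8] R. Gabasov and F. M. Kirillova, *Singular Optimal Controls*, Nauka, Moscow, 1973 (Russian).

[9] I. Gohberg and M. A. Kaashoek, *Time varying linear systems with boundary conditions and integral operators. I*, Integral Equations Operator Theory **7** (1984), 325–391.

[10] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, Amsterdam, 1990.

[11] B. Jakubczyk, *Existence and uniqueness of realizations of nonlinear systems*, SIAM J. Control Optim. **18** (1980), 455–471.

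[12] A. J. Krener, *Acausal realization theory. I. Linear deterministic systems*, SIAM J. Control Optim. **25** (1987), 499–525.

[13] R. Nikoukhah, B. C. Levy, and A. S. Willsky, *Realization theory for deterministic boundary-value descriptor systems*, Report LIDS-P-1879, MIT, 1989.

[14] O. Vasilieva, *Maximum principle and its extension for bounded control problems with boundary conditions*, Int. J. Math. Math. Sci. **2004** (2004), no. 35, 1855–1879.
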